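# A short proof of the quasiconvexity conditions for piecewise quadratic functions on rectangular partitions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Almér, Mariéthoz and Morari characterized quasiconvexity of continuous functions that are strictly convex and quadratic on each region of a rectangular grid. This paper gives a shorter, self-contained proof of their theorem. Necessity follows from one explicit direction, and sufficiency from comparing two gradients, coordinate by coordinate, at one point. All dimensions are treated together, with no one-variable lemma, no reduction to lines in general position and no theorem of the alternative.**

## I. INTRODUCTION

This paper concerns continuous functions on a box in $\mathbb R^n$ that are assembled from strictly convex quadratics, one for each region of a rectangular grid. Such functions arise as costs in hybrid model predictive control. Almér, Mariéthoz and Morari [1, Theorem 5.1] showed that their quasiconvexity is decided by the gradients on the surfaces between neighboring regions.

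The proof in [1] has three stages. A lemma on sublevel sets settles the one-variable case. A continuity argument then discards the lines that meet faces of dimension less than $n-1$. Finally, Gordan's theorem of the alternative eliminates the direction of the line from the resulting inequalities.

The proof below needs none of these stages. If quasiconvexity fails, the function has an interior maximum on some segment. Because the regions are boxes, the slopes on the two sides of the maximum split into slopes along the coordinate axes, even when many regions meet there. One coordinate then identifies a surface on which the conditions fail at that same point. Conversely, if the conditions fail, a formula gives a line along which the function has a strict local maximum.

The theorem and its two corollaries are due to [1], as are the splitting of the gradients and the sign pattern (5) used for necessity. Testing quasiconvexity by maxima on segments is classical [5]. Splitting a directional derivative into coordinate terms is familiar from coordinate descent [8]. The contribution here is the sufficiency argument built from these ideas, together with the explicit direction that replaces Gordan's theorem.

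The closest related results concern convexity. Bauschke, Lucet and Phan [3] give conditions for piecewise convex functions by joining pieces along segments and perturbing the segments away from exceptional points. Gagneux et al. [6] give conditions on the separating surfaces for piecewise affine functions. We know of no earlier proof of the quasiconvexity theorem other than that of [1], although we have not been able to consult the full text of the later article [2].

Sections II and III fix the setting. Section IV proves the theorem and its corollaries, Section V illustrates the argument, and Section VI concludes.

## II. PIECEWISE QUADRATIC FUNCTIONS

Let $n\ge 1$. For each $k=1,\dots,n$, fix points $p_{k,0}<\dots<p_{k,N_k}$, and let

$$\Omega:=\prod_{k=1}^n[p_{k,0},p_{k,N_k}].$$

The *regions* $\Omega_j$ are the closed boxes $\prod_k[p_{k,s_k-1},p_{k,s_k}]$ with $1\le s_k\le N_k$. Define $V:\Omega\to\mathbb R$ by

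$$V(x)=V_j(x):=\tfrac12x'H_jx+f_j'x+g_j\quad\text{for }x\in\Omega_j,\qquad H_j=H_j'>0,\tag{1}$$

where a prime denotes transposition. The pieces are required to agree where they meet:

$$V_i=V_j\quad\text{on }S_{ij}:=\Omega_i\cap\Omega_j.\tag{2}$$

In particular, $V$ is continuous.

Two regions are *neighbors* if $S_{ij}$ has dimension $n-1$. In that case $e_{ij}$ denotes the unit normal of $S_{ij}$ directed from $\Omega_i$ into $\Omega_j$. It is a coordinate vector up to sign. The columns of the matrix $Z_{ij}$ span the orthogonal complement of $e_{ij}$, with $Z_{ij}=0$ when $n=1$.

## III. QUASICONVEXITY

*Definition 3.1:* The function $V$ is *quasiconvex* if

$$V((1-\lambda)x+\lambda y)\le\max\{V(x),V(y)\}$$

for all $x,y\in\Omega$ and $\lambda\in[0,1]$.

## IV. THE $n$-DIMENSIONAL CASE

*Theorem 4.1 ([1, Theorem 5.1]):* Let $n\ge1$ and let $V$ satisfy (1)–(2). Then $V$ is quasiconvex if and only if the following hold for all neighbors $\Omega_i,\Omega_j$ and all $x\in S_{ij}$.

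1) If $Z_{ij}'\nabla V_i(x)=0$, then it is *not* the case that

$$e_{ij}'\nabla V_i(x)>0>e_{ij}'\nabla V_j(x).\tag{3}$$

2) If $Z_{ij}'\nabla V_i(x)\ne0$, then

$$e_{ij}'\nabla V_i(x)\le e_{ij}'\nabla V_j(x).\tag{4}$$

*Remark 4.1:* For $n=1$, condition 2) is vacuous and the theorem reduces to [1, Lemma 4.1]. That case needs no separate treatment below.

*Proof of necessity:* Suppose that one of the conditions fails at $x\in S_{ij}$, and write $e=e_{ij}$. By (2), the derivatives of $V_i$ and $V_j$ along $S_{ij}$ agree, so

$$\nabla V_i(x)=w+ae,\qquad \nabla V_j(x)=w+be,\qquad w'e=0.$$

If 1) fails, then $a>0>b$, and we take $r=e$. If 2) fails, then $w\neq0$ and $a>b$, and we take

$$r=e-\frac{a+b}{2\,w'w}\,w,$$

which gives $r'\nabla V_i(x)=(a-b)/2=-r'\nabla V_j(x)$. In both cases $e'r=1$ and

$$r'\nabla V_i(x)>0>r'\nabla V_j(x).\tag{5}$$

These inequalities are strict, so with $r$ fixed we may move $x$ into the relative interior of $S_{ij}$. For small $t>0$ we then have $x-tr\in\Omega_i$ and $x+tr\in\Omega_j$, and (5) gives $V(x\pm tr)<V(x)$. Hence $V$ is not quasiconvex. ∎

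*Proof of sufficiency:* Suppose that $V$ is not quasiconvex. Then its maximum over some segment is attained at a point $z$ other than an endpoint. The regions are closed and finite in number, so we can choose a short vector $r\ne0$, with $z\pm r$ on the segment, and regions $\Omega_i,\Omega_l$ such that

$$z-r,\ z\in\Omega_i,\qquad z,\ z+r\in\Omega_l.$$

These regions need not be neighbors. Since $V(z\pm r)\le V(z)$, strict convexity of $V_i$ and $V_l$ gives $r'\nabla V_i(z)>0>r'\nabla V_l(z)$. In coordinates,

$$\sum_{m=1}^n\alpha_m>0>\sum_{m=1}^n\beta_m,\qquad \alpha_m:=r_m\frac{\partial V_i}{\partial x_m}(z),\quad \beta_m:=r_m\frac{\partial V_l}{\partial x_m}(z).\tag{6}$$

Thus $\beta_k<\alpha_k$ for some $k$. *Among these indices, choose $k$ with the smallest $\beta_k$.* Let $d$ be the vector whose $k$th entry is $r_k$ and whose other entries are zero.

Since $\Omega_l$ is a box containing $z$ and $z+r$, it contains $z+td$ for $0\le t\le1$. Only one coordinate varies with $t$. Hence, for all small $t\ge0$, these points also lie in a region $\Omega_j$ that is either $\Omega_i$ or its neighbor in the direction $d$. By (2), $V_j(z+td)=V_l(z+td)$ for these $t$, and differentiating at $t=0$ gives

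$$d'\nabla V_j(z)=\beta_k<\alpha_k=d'\nabla V_i(z).\tag{7}$$

Therefore $j\ne i$, $z\in S_{ij}$, and $d$ is a positive multiple of $e_{ij}$.

If $Z_{ij}'\nabla V_i(z)\ne0$, then (7) violates 2). Otherwise $\alpha_m=0$ for all $m\ne k$, so $\alpha_k>0$ by (6). Again by (6), some index $m$ has $\beta_m<0\le\alpha_m$, and the choice of $k$ gives $\beta_k\le\beta_m<0$. Thus $\alpha_k>0>\beta_k$, which by (7) violates 1). ∎

*Remark 4.2:* The proof uses only that the pieces are continuously differentiable and strictly convex. The sufficiency argument does rely on the regions being boxes, as they are in the theorem of [1]. It does not address the extension to general polytopes mentioned in the introduction of that paper.

*Corollary 4.1 ([1, Corollary 5.1]):* Let $n\ge2$ and let $V$ satisfy (1)–(2). Then $V$ is quasiconvex if and only if (4) holds for all neighbors $\Omega_i,\Omega_j$ and all $x\in S_{ij}$.

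*Proof:* Inequality (4) excludes (3), so it implies both conditions of the theorem. For the converse we argue as in [1]. By strict convexity, $Z_{ij}'\nabla V_i$ vanishes at no more than one point of $S_{ij}$. Condition 2) gives (4) at all other points. Since $S_{ij}$ has positive dimension, (4) extends to the remaining point by continuity. ∎

*Corollary 4.2 ([1, Corollary 5.2]):* Let $n\ge2$ and let $V$ satisfy (1)–(2). If $V$ is quasiconvex, then it is convex.

*Proof:* We use the standard device of linear perturbation [4], [7]. Given $x,y\in\Omega$, choose $c\in\mathbb R^n$ so that $W(\xi):=V(\xi)-c'\xi$ has $W(x)=W(y)$. Subtracting a linear function preserves (1), (2) and (4), so $W$ is quasiconvex by Corollary 4.1. Hence, for $\lambda\in[0,1]$,

$$W((1-\lambda)x+\lambda y)\le W(x)=(1-\lambda)W(x)+\lambda W(y).$$

Adding back the linear term gives the convexity inequality for $V$. ∎

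## V. EXAMPLE

This example shows the purpose of the rule for choosing $k$. Divide $[-1,1]^2$ into its four quadrants and let

$$V(x)=\tfrac12x'x+\min\{3x_1,x_1\}+\min\{0,-2x_2\}.$$

On the diagonal, $V$ has a maximum at $z=0$, where all four regions meet. With $r=(1/2,1/2)'$, the region $\Omega_i$ is the lower left quadrant, $\Omega_l$ is the upper right quadrant, and

$$(\alpha_1,\alpha_2)=(3/2,\,0),\qquad(\beta_1,\beta_2)=(1/2,\,-1).$$

Both indices satisfy $\beta_k<\alpha_k$. On the face $x_1=0$ of $\Omega_i$, the tangential derivative at $z$ is zero and the normal derivative drops from $3$ to $1$, which condition 1) permits. The rule selects $k=2$ instead. On the face $x_2=0$, the tangential derivative at $z$ is $3$ and the normal derivative drops from $0$ to $-2$, which violates condition 2).

## VI. CONCLUSION

The quasiconvexity conditions of [1], for continuous functions with strictly convex quadratic pieces on a rectangular grid, were proved in every dimension directly from the definition. A violated condition gives an explicit line with a strict local maximum. An interior maximum on a segment gives a violated condition at the same point. For $n\ge2$, the equivalence of quasiconvexity and convexity in this class follows by subtracting a linear function.

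## REFERENCES

[1] S. Almér, S. Mariéthoz, and M. Morari. Necessary and sufficient conditions for quasiconvexity of a class of mixed-integer quadratic programs with applications in hybrid MPC. In *Proc. American Control Conference*, 2011.

[2] S. Almér and M. Morari. Efficient online solution of multi-parametric mixed-integer quadratic problems. *International Journal of Control*, 86(8):1386–1396, 2013.

[3] H. H. Bauschke, Y. Lucet, and H. M. Phan. On the convexity of piecewise-defined functions. *ESAIM: Control, Optimisation and Calculus of Variations*, 22(3):728–742, 2016.

[4] J.-P. Crouzeix. *Contributions à l'étude des fonctions quasi-convexes*. Doctoral thesis, Université de Clermont-Ferrand II, 1977.

[5] W. E. Diewert, M. Avriel, and I. Zang. Nine kinds of quasiconcavity and concavity. *Journal of Economic Theory*, 25(3):397–420, 1981.

[6] A. Gagneux, M. Massias, E. Soubies, and R. Gribonval. Convexity in ReLU neural networks: beyond ICNNs? arXiv:2501.03017, 2025.

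[7] P. D. Khanh and M. Lassonde. Linear perturbations of quasiconvex functions and convexity. arXiv:1502.03897, 2015.

[8] P. Tseng. Convergence of a block coordinate descent method for nondifferentiable minimization. *Journal of Optimization Theory and Applications*, 109(3):475–494, 2001.
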